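\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ipm}{\mathrm{IPM}_{\D}}
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\Df}{\Delta_{\mathrm{fin}}}
\newcommand{\ldual}{\mathrm{Ldim}^*}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Synthetic Data Generators -- A Midpoint Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bousquet, Livni and Moran proved that private proper learning, private synthetic data generation, sanitization and private uniform convergence are possible for exactly the same boolean classes. We give an elementary proof of this theorem. The generator always proposes a distribution of highest rank among those consistent with its observations, for a rank defined by taking midpoints. Convexity forces this rank to drop in every unsuccessful round. The argument uses no online learner, minimax theorem or topology, and is the same for finite and infinite domains. We also give a short proof of the privacy lower bound that the original argument imports.
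\end{abstract}

\section{Introduction}

A private synthetic data generator turns a sensitive sample into a distribution that can be published and queried freely \cite{BLR}. Its quality is judged by a class $\D$ of boolean tests: the output $q$ should be close to the source $p$ of the sample in the distance
\[
\ipm(p,q)=\sup_{d\in\D}|p(d)-q(d)|,\qquad\text{where } p(f):=\EE_{x\sim p}[f(x)].
\]

For which classes does a polynomial number of samples suffice? Bousquet, Livni and Moran \cite{BLM} showed that these are the classes with a private proper agnostic PAC learner, however large the domain is. This paper gives a simpler proof of their theorem.

The usual route to synthetic data is a game. A generator proposes distributions, and a private learner looks for a test that tells each proposal from the data \cite{GHRU,GRU}. On a finite domain, multiplicative weights provides a generator that wins quickly \cite{HR}. On an infinite domain, the generator is the hard part. An online learner predicts a value for each test, but these values need not be the expectations of any distribution. The proof in \cite{BLM} extends the agnostic online learner of \cite{BPS} to mixtures of tests and repairs its predictions through a minimax dichotomy. For infinite classes this requires Sion's theorem, weak* compactness and a semicontinuity analysis of the learner.

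Later work retains machinery of this kind. Ghazi, Golowich, Kumar and Manurangsi \cite{GGKM} construct private proper learners for all Littlestone classes, and obtain sanitizers through the reduction of \cite{BLM}. Li, Wang and Ye \cite{LWY} treat a realizable variant of sanitization by running an online learner on an auxiliary class. The shortest alternative we know applies a randomized proper online learner to the dual class. This moves the difficulty into that learner, which is obtained from a minimax theorem for infinite games, either nonconstructively \cite{RST1} or by the construction of Hanneke, Livni and Moran \cite{HLM}.

We work with distributions throughout. Each finitely supported distribution gets an integer rank, defined so that the midpoint of two distant distributions of equal rank has higher rank. The distributions consistent with the answers so far form a convex set, and the generator proposes a member of highest rank. If the proposal fails, every remaining candidate is far from it, and so has lower rank. One induction on trees bounds the largest rank, and with it the length of the game.

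The rank comes from Banach space theory. It is the height of the separated dyadic trees of James \cite{James} and Enflo \cite{Enflo}; see Grelier and Raja \cite{GR} for the use of this height in building uniformly convex functions. Lowering a rank with each mistake is the idea of Littlestone's algorithm \cite{Lit}, and keeping all consistent candidates is that of the median mechanism \cite{RR}. Our contribution is the observation that maximizing this particular rank gives a generator directly, and the resulting proof of the whole equivalence from textbook facts.

\section{Preliminaries}

Throughout, $\X$ is a nonempty set and $\D\subseteq\{0,1\}^{\X}$ is a nonempty class. The empirical distribution of a sample $S$ is $p_S$. The definitions are those of \cite{BLM}. As there, measurability of algorithms and suprema is taken for granted; it poses no issue when $\X$ and $\D$ are countable.

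\subsection{Differential Privacy and Private Learning}

An algorithm $M$ is \emph{$(\alpha,\beta)$-private} on samples of size $n$ if
\[
\Pr[M(S)\in E]\le e^{\alpha}\Pr[M(S')\in E]+\beta
\]
for all events $E$ and all such samples $S,S'$ that differ in one position. It is \emph{private} if this holds for all $n$, with a constant $\alpha$ and a negligible $\beta=\beta(n)$, that is, $\beta(n)=o(n^{-c})$ for every $c$.

Each task below asks for a private algorithm and a bound $m(\eps,\delta)=\mathrm{poly}(1/\eps,1/\delta)$. On samples of any size $n\ge m(\eps,\delta)$, the stated guarantee must hold with probability at least $1-\delta$.

\paragraph{Private Learning.}
The input is an i.i.d.\ sample from an arbitrary distribution $P$ on $\X\times\{0,1\}$. Write $L_P(d)=\Pr_{(x,y)\sim P}[d(x)\ne y]$. A \emph{proper agnostic learner} outputs $h\in\D$ with $L_P(h)\le\inf_{d\in\D}L_P(d)+\eps$.

\paragraph{Sanitization.}
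The input is an arbitrary $S\in\X^n$. A \emph{sanitizer} outputs $\Est:\D\to[0,1]$ with $|\Est(d)-p_S(d)|\le\eps$ for all $d\in\D$.

\paragraph{Private Uniform Convergence.}
The input is as for learning. The output is $\hat L:\D\to[0,1]$ with $|\hat L(d)-L_P(d)|\le\eps$ for all $d\in\D$.

\medskip
An algorithm may receive $\eps,\delta\in(0,1]$, provided that $\alpha$ and $\beta(n)$ do not depend on them. This adds no power. If $m(\eps,\delta)\le C(\eps\delta)^{-c}$, then setting $\eps=\delta=n^{-1/(4c)}$ gives a parameter-free algorithm with sample complexity $\max\{C^2,\eps^{-4c},\delta^{-4c}\}$. We therefore assume that the algorithms we are given are parameter-free.

\section{Problem Setup}

\subsection{DP--Synthetic Data Generators}

\begin{definition}
The class $\D$ is \emph{DP--Foolable} if there are a private algorithm and a polynomial bound $m(\eps,\delta)$ with the following property. Given at least $m(\eps,\delta)$ independent points from any distribution $p$, the algorithm outputs, with probability at least $1-\delta$, a distribution $q$ with $\ipm(p,q)\le\eps$.
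\end{definition}

\subsection{Sequential--Synthetic Data Generators}

In the sequential game a discriminator holds a distribution $p$, which the generator does not see. In round $t$ the generator proposes $q_t$, and wins if $\ipm(p,q_t)\le\eps$. Otherwise the discriminator reveals a test $d_t\in\D$ and a sign $\xi_t\in\{\pm1\}$ such that
\[
\xi_t\bigl(p(d_t)-q_t(d_t)\bigr)>\eps .
\]
Our generators use only the convex set $\Df$ of finitely supported distributions on $\X$.

\section{Results}

The following is the main theorem of \cite{BLM}.

\begin{theorem}[Bousquet, Livni and Moran]\label{thm:main}
For every class $\D\subseteq\{0,1\}^\X$, each of these conditions implies the others:
\begin{enumerate}
\item $\D$ has a private proper agnostic learner.
\item $\D$ is DP--Foolable.
\item $\D$ has a sanitizer.
\item $\D$ has the private uniform convergence property.
\end{enumerate}
\end{theorem}

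The substantial implication is $1\Rightarrow2$, and its engine is a bound on the length of the sequential game. Suppose that the dual Littlestone dimension $\ldual(\D)$, recalled in Section~\ref{sec:tools}, is at most an integer $\ell\ge1$. For $0<\gamma\le1$ put
\[
T(\gamma)=\Bigl\lceil\frac{4\ell}{\gamma^2}\ln\frac{4\ell}{\gamma^2}\Bigr\rceil .
\]

\begin{theorem}[Round complexity]\label{thm:rounds}
The generator in Figure~\ref{fig:seq} wins within $T(\eps)$ rounds, for every target distribution and every discriminator.
\end{theorem}

This recovers the upper bound of \cite[Theorem 2]{BLM}.

\section{Discussion}

The proof in \cite{BLM} also relies on the theorem of Alon, Livni, Malliaris and Moran \cite{ALMM} that privately learnable classes have finite Littlestone dimension. We need the same fact, in dual form, and Appendix~\ref{app} proves it in about a page. A reader who accepts it, as \cite{BLM} does, can skip the appendix. With the appendix, the only outside results used are basic properties of privacy, Hoeffding's inequality, the VC theorem, Ramsey's theorem and Hilbert's inequality.

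The gain is in simplicity, not in the bounds. With $T=T(\eps/4)$, our private generator runs the learner $O(T)$ times and pays an additive $\tilde O(T^2)$ samples, like \cite[Proposition 1]{BLM} with $\kappa=1/2$. We have not optimized the constant privacy parameter. As in \cite{BLM}, no computational efficiency is claimed.

\section{Technical overview: propose a distribution of highest rank}\label{sec:overview}

For motivation, suppose first that $\X$ is finite. If $q$ and $q'$ are $\gamma$-far apart, the entropy of their midpoint exceeds their average entropy by $\Omega(\gamma^2)$. So when $q$ maximizes entropy over a convex set, every member far from $q$ has noticeably smaller entropy. On an infinite domain entropy is unbounded. We therefore keep only its behavior at midpoints, and make that the definition.

\begin{definition}[Rank]
Fix $0<\gamma\le1$. Let $K_0=\Df$ and
\[
K_{r+1}=\Bigl\{\frac{q+q'}2:\ q,q'\in K_r,\ \ipm(q,q')>\gamma\Bigr\}.
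\]
The \emph{$\gamma$-rank} of $q\in\Df$ is the largest $r$ with $q\in K_r$.
\end{definition}

Two lemmas describe the rank. The first, proved in Section~\ref{sec:rounds}, shows in particular that every nonempty subset of $\Df$ has a member of highest rank.

\begin{lemma}[Ranks are bounded]\label{lem:bound}
If $\ldual(\D)\le\ell$ and $K_r\neq\emptyset$, then $r<T(\gamma)$.
\end{lemma}

\begin{lemma}[Midpoints]\label{lem:mid}
Let $V\subseteq\Df$ be convex and let $q$ have highest $\gamma$-rank in $V$. Then every $q'\in V$ with $\ipm(q,q')>\gamma$ has smaller rank than $q$.
\end{lemma}

\begin{proof}
Otherwise $q$ and $q'$ both have the highest rank $r$, and $(q+q')/2$ lies in $V\cap K_{r+1}$, a contradiction.
\end{proof}

\begin{figure}[ht]
\centering
\fbox{\parbox{0.94\textwidth}{
Set $V_1=\Df$. In round $t=1,2,\dots$:
\begin{enumerate}
\item Propose a member $q_t$ of $V_t$ of highest $\eps$-rank.
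\item On receiving $(d_t,\xi_t)$, set
$V_{t+1}=\{q\in V_t:\ \xi_t(q(d_t)-q_t(d_t))>\eps\}$.
\end{enumerate}}}
\caption{The sequential generator.}\label{fig:seq}
\end{figure}

The private generator follows the same rule. The learner supplies the tests, and noisy estimates of their means supply the linear constraints. Each call reads its own block of the sample, so privacy losses do not accumulate.

\section{Proofs}

\subsection{Preliminaries}\label{sec:tools}

\paragraph{Finite support.}
On any finite list of tests, every distribution $p$ agrees with a member of $\Df$. Indeed, the tests cut $\X$ into finitely many nonempty cells, and we may move the mass of each cell to one of its points.

\paragraph{Privacy.}
Post-processing preserves privacy, and running several private algorithms on one sample adds their parameters \cite{DR}. Integrating the definition over the events $\{f>t\}$ shows that for $[0,1]$-valued $f$, and $S,S'$ differing in at most one position,
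\begin{equation}\label{eq:dp}
\EE f(M(S))\le e^\alpha\,\EE f(M(S'))+\beta .
\end{equation}

The \emph{noisy mean} of bits $b_1,\dots,b_k$ is $(Z+\sum_i b_i)/k$, where $Z$ is a random integer with $\Pr[Z=z]\propto e^{-|z|}$. It is $(1,0)$-private, and $\Pr[|Z|>t]\le2e^{-t}$. If the bits are i.i.d.\ and $0<\gamma\le1$, this tail bound and Hoeffding's inequality show that the noisy mean is within $\gamma$ of their expectation, except with probability at most $4e^{-k\gamma^2/2}$.

\paragraph{Uniform convergence.}
Let $L_S$ denote empirical loss. If $\D$ has VC dimension $v$, then $O((v+\log(1/\delta))/\eps^2)$ i.i.d.\ examples ensure $\sup_d|L_S(d)-L_P(d)|\le\eps$ with probability at least $1-\delta$. This is the VC theorem \cite[Theorem 6.8]{SB}.

\paragraph{Dual Littlestone dimension.}
A complete binary tree whose internal nodes are labelled by tests from $F\subseteq\D$ is a decision tree on $\X$. A nonempty set $Y\subseteq\X$ \emph{shatters} it if each leaf is reached by some point of $Y$. Let $\lambda(Y,F)$ be the supremum of the depths of such trees, and let $\ldual(\D)=\lambda(\X,\D)$. Clearly $\lambda$ is monotone in $Y$. We use one further property.
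\begin{itemize}
\item[$(*)$] If $\lambda(Y,F)$ is finite and $d\in F$ splits $Y$ into two nonempty parts, then one part $Y'$ has $\lambda(Y',F)<\lambda(Y,F)$.
\end{itemize}
Otherwise, joining deepest trees for the two parts under a root labelled $d$ would give a deeper tree for $Y$.

\subsection{Proof of Theorem~\ref{thm:rounds}}\label{sec:rounds}

Each $V_t$ is convex. It is nonempty, because $p$ satisfies its finitely many constraints, and hence so does a member of $\Df$. Every member of $V_{t+1}\subseteq V_t$ is at distance more than $\eps$ from $q_t$. By Lemma~\ref{lem:mid}, the ranks of $q_1,q_2,\dots$ strictly decrease. By Lemma~\ref{lem:bound} they lie in $\{0,\dots,T(\eps)-1\}$, so there are at most $T(\eps)$ rounds. \qed

\medskip
It remains to bound the rank. The induction below is an exponential-moment form of the Sauer lemma for trees \cite{BPS,RST2}.

\begin{proof}[Proof of Lemma~\ref{lem:bound}]
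Unfold the definition of a member of $K_r$. This gives distributions $q_v$, indexed by sign strings $v$ of length at most $r$, and tests $d_v\in\D$ for $|v|<r$. Naming the two children of each node suitably, we have
\[
q_v=\tfrac12(q_{v+}+q_{v-}),\qquad q_{v+}(d_v)-q_{v-}(d_v)>\gamma .
\]
For a uniformly random $\sigma\in\{\pm1\}^r$ let
\[
g_\sigma(x)=\sum_{t=1}^r\sigma_t\bigl(2d_{\sigma_1\dots\sigma_{t-1}}(x)-1\bigr).
\]
Each $q_v$ is the average of the leaf distributions below it. So, given $\sigma_1\dots\sigma_{t-1}=v$, the $t$-th term of $q_\sigma(g_\sigma)$ has expectation $q_{v+}(d_v)-q_{v-}(d_v)$. Therefore
\begin{equation}\label{eq:lower}
\EE\max_{x\in\X}g_\sigma(x)\ \ge\ \EE\,q_\sigma(g_\sigma)\ \ge\ \gamma r .
\end{equation}

On the other hand, for every tree $(d_v)$ of depth $r$ and every nonempty $Y$ with $\lambda(Y,\D)\le j$,
\begin{equation}\label{eq:upper}
\EE\max_{x\in Y}e^{\gamma g_\sigma(x)}\le(r+1)^j\cosh^r\gamma .
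\end{equation}
We prove this by induction on $r$, the case $r=0$ being trivial. If the root test is constant on $Y$, the factor coming from $t=1$ does not depend on $x$ and has mean $\cosh\gamma$. Conditioning on $\sigma_1$ and applying the induction hypothesis to the corresponding subtree bounds the left side by $r^j\cosh^r\gamma$. Otherwise the root test splits $Y$ into two parts on which it is constant. By $(*)$, one of them has dimension at most $j-1$. Adding the bounds for the two parts gives $(r^j+r^{j-1})\cosh^r\gamma\le(r+1)^j\cosh^r\gamma$.

Jensen's inequality, \eqref{eq:lower}, \eqref{eq:upper} and $\cosh\gamma\le e^{\gamma^2/2}$ now yield
\[
e^{\gamma^2r}\le(r+1)^\ell e^{\gamma^2r/2},
\]
that is, $r\le a\ln(r+1)$ with $a=2\ell/\gamma^2\ge2$. Since $\ln(r+1)\le\ln(2a)+\frac{r+1}{2a}-1$, we get $r\le2a\ln(2a)+1-2a<T(\gamma)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

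\paragraph{Proof Roadmap.}
We prove $1\Rightarrow2\Rightarrow3\Rightarrow4\Rightarrow1$. The last three implications are routine; our arguments for them are variants of those in \cite{BLR,BNS,BNSV,BLM}. The first needs the following fact, which is proved in Appendix~\ref{app}.

\begin{lemma}[Dual form of the theorem of \cite{ALMM}]\label{lem:finite}
If $\D$ has a private learner, then $\ldual(\D)<\infty$.
\end{lemma}

\paragraph{$1\Rightarrow2$.}
By Lemma~\ref{lem:finite} we may fix an integer $\ell\ge\max\{1,\ldual(\D)\}$.

\begin{proposition}\label{prop:main}
Let $A$ be an $(\alpha,\beta(\cdot))$-private proper agnostic learner for $\D$ with sample complexity $m$, and let $T=T(\eps/4)$. On samples of size $n$, the algorithm in Figure~\ref{fig:dp} is
\[
\Bigl(\max\{\alpha,1\},\ \sup_{k\ge\lfloor\sqrt n\rfloor}\beta(k)\Bigr)\text{-private}.
\]
If the sample is drawn i.i.d.\ from $p$ and
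\[
n\ \ge\ 4T\Bigl\lceil\max\Bigl\{m\Bigl(\frac\eps8,\frac\delta{4T}\Bigr),\ \frac{32}{\eps^2}\ln\frac{16T}\delta,\ 4T\Bigr\}\Bigr\rceil,
\]
then its output $q$ satisfies $\ipm(p,q)\le\eps$ with probability at least $1-\delta$.
\end{proposition}

The privacy bounds do not depend on $\eps,\delta$, the supremum is negligible in $n$, and the sample bound is polynomial. So the proposition shows that $\D$ is DP--Foolable.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.94\textwidth}{
Let $\gamma=\eps/4$, $T=T(\gamma)$ and $V_1=\Df$. To \emph{give up} is to output a fixed point mass and halt.

If $n<16T^2$, give up. Otherwise cut the sample into $4T$ disjoint blocks of size $k=\lfloor n/(4T)\rfloor$, discarding the remainder. For $t=1,\dots,T$:
\begin{enumerate}
\item If $V_t$ is empty, give up. Otherwise choose, by a fixed rule, a member $q_t$ of $V_t$ of highest $\gamma$-rank.
\item For each $b\in\{0,1\}$:
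\begin{enumerate}
\item Take the next block. Independently replace each of its points $x$ by the example $(x,b)$ with probability $1/2$, and otherwise by $(z,1-b)$ for a fresh $z\sim q_t$. Run $A$ on these examples to obtain $d_{t,b}\in\D$.
\item Take the next block, and let $a_{t,b}$ be the noisy mean of $d_{t,b}$ on it.
\end{enumerate}
\item If $|q_t(d_{t,b})-a_{t,b}|\le2\gamma$ for both $b$, output $q_t$ and halt.
\item Set $V_{t+1}=\{q\in V_t:\ |q(d_{t,b})-a_{t,b}|\le\gamma\text{ for both }b\}$.
\end{enumerate}
If the loop ends without an output, give up.}}
\caption{The private generator.}\label{fig:dp}
\end{figure}

\begin{proof}
\textbf{Privacy.}
If $n<16T^2$ the output is constant. Otherwise $k\ge\lfloor\sqrt n\rfloor$. Two neighbouring samples differ in at most one block, and the two runs are identically distributed until that block is read. Condition on this history, and on any coins and synthetic points used to label the block. If the block is read at all, it enters either one noisy mean of a fixed test, or one call to $A$ on inputs differing in at most one example. The rest of the run is a post-processing of the result. Averaging over the conditioning gives $(\max\{\alpha,1\},\beta(k))$-privacy.

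\textbf{Fooling.}
Each block is independent of everything that precedes its use. Given the past, the examples in Step 2(a) are i.i.d.\ from a distribution under which the loss of $d$ is
\[
\tfrac12+\tfrac12(-1)^b\bigl(p(d)-q_t(d)\bigr).
\]
Take a union bound over the at most $4T$ calls. With probability at least $1-\delta$, every call to $A$ has excess loss at most $\gamma/2$ and every noisy mean has error at most $\gamma$. In every round that is played we then have
\begin{equation}\label{eq:good}
\ipm(p,q_t)\le\max_b|p(d_{t,b})-q_t(d_{t,b})|+\gamma,
\qquad \max_b|p(d_{t,b})-a_{t,b}|\le\gamma .
\end{equation}
If the algorithm halts in Step 3, then \eqref{eq:good} gives $\ipm(p,q_t)\le(\gamma+2\gamma)+\gamma=\eps$.

If it passes Step 3, every member of the convex set $V_{t+1}$ is at distance more than $\gamma$ from $q_t$. This set is nonempty, since by \eqref{eq:good} the distribution $p$ satisfies its finitely many constraints. By Lemma~\ref{lem:mid}, its highest rank is smaller than that of $V_t$. By Lemma~\ref{lem:bound} this can happen at most $T-1$ times, so the algorithm does halt in Step 3.
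\end{proof}

\paragraph{$2\Rightarrow3$.}
Resampling turns an arbitrary database into an i.i.d.\ sample.

\begin{proposition}
A DP--Foolable class has a sanitizer.
\end{proposition}

\begin{proof}
Given $S\in\X^n$ with $n\ge2$, draw $n$ of its entries uniformly with replacement. Run the generator on them to obtain $q$, and return $\Est(d)=q(d)$. The draws are i.i.d.\ from $p_S$, which gives accuracy. For $n=1$, return a constant function.

For privacy, let $S,S'$ differ at position $i$, and let $J\sim\mathrm{Bin}(n,1/n)$ count the draws of that position. Fix an output event $E$. The number $u=\Pr[E\mid J=0]$ is the same for $S$ and $S'$, and $\Pr_{S'}[E]\ge(1-1/n)^nu\ge u/4$. Given $J=j$, redrawing those $j$ entries from the other positions produces the law conditioned on $J=0$. Applying the generator's privacy $j$ times gives
\[
\Pr\nolimits_S[E\mid J=j]\le e^{\alpha j}(u+j\beta)\le e^{(\alpha+1)j}(u+\beta).
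\]
Now $\EE\,e^{(\alpha+1)J}\le(1+e^{\alpha+1}/n)^n\le C:=\exp(e^{\alpha+1})$. Hence $\Pr_S[E]\le4C\Pr_{S'}[E]+C\beta(n)$, and $C$ is a constant.
\end{proof}

\paragraph{$3\Rightarrow4$.}
We show that empirical losses generalize, and then release them.

\begin{proposition}
A class with a sanitizer has finite VC dimension and the private uniform convergence property.
\end{proposition}

\begin{proof}
Fix $n$ such that $\beta(n)\le1/8$ and the sanitizer has error at most $1/4$ with probability at least $1/2$. Let $W$ be a nonempty finite set shattered by $\D$. For each $R\subseteq W$ fix $d_R\in\D$ whose restriction to $W$ indicates $R$. Sanitize a uniformly random $S=(x_1,\dots,x_n)\in W^n$, and let $R$ maximize $\Est(d_R)$ subject to $|R|\le n$. The set of points in $S$ is a candidate, so $p_S(d_R)\ge1/2$ whenever the sanitizer succeeds. If $x_i$ is replaced in the input by an independent copy, the resulting set is independent of $x_i$, and contains it with probability at most $n/|W|$. Privacy therefore gives
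\[
\frac14\le\EE\,p_S(d_R)=\frac1n\sum_i\Pr[x_i\in R]\le\frac{e^\alpha n}{|W|}+\frac18 .
\]
So the VC dimension is at most $8e^\alpha n$.

Now fix $x_0\in\X$. Given a labelled sample $S$ of any size, let $\bar y$ be its mean label. Form the unlabelled sample $S^b$ by replacing each example $(x,y)$ with $x$ if $y=b$, and with $x_0$ otherwise. Checking one example at a time shows that
\[
L_S(d)=p_{S^0}(d)-p_{S^1}(d)+d(x_0)+\bigl(1-2d(x_0)\bigr)\bar y .
\]
Sanitize $S^0$ and $S^1$, and take the noisy mean of the labels. Substitute the three results into this formula and truncate to $[0,1]$ to obtain $\hat L$. This is $(2\alpha+1,2\beta)$-private. For a sample of polynomial size, each of the three estimates has error at most $\eps/4$ with probability at least $1-\delta/4$. By the VC theorem, the same holds for $L_S$ as a uniform estimate of $L_P$. Adding the four errors completes the proof.
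\end{proof}

\paragraph{$4\Rightarrow1$.}
Obtain $\hat L$ with error at most $\eps/3$, and output $h\in\D$ with $\hat L(h)\le\inf_d\hat L(d)+\eps/3$. Then $L_P(h)\le\inf_dL_P(d)+\eps$, and privacy follows by post-processing. This proves Theorem~\ref{thm:main}. \qed

\appendix
\section{Proof of Lemma~\ref{lem:finite}}\label{app}

We follow the plan of \cite{ALMM}: find thresholds in the class, and use Ramsey's theorem to make the learner's predictions depend only on order. Hilbert's inequality then replaces their product-distribution and binary-search argument. No reduction to empirical learners or to small $\alpha$ is needed. The two classical facts we use are these.
\begin{itemize}
\item \emph{Ramsey's theorem.} Given $n$, $s$ and a finite set of colours, for large enough $N$ every colouring of the $(n+1)$-subsets of $[N]$ is constant on the $(n+1)$-subsets of some $s$-element set.
\item \emph{Hilbert's inequality} \cite{HLP}. For a finite $I\subseteq\mathbb Z$ and reals $(u_i)_{i\in I}$,
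\[
\sum_{j\in I}\Bigl(\sum_{i\in I\setminus\{j\}}\frac{u_i}{i-j}\Bigr)^2\le\pi^2\sum_{i\in I}u_i^2 .
\]
This follows from Parseval's identity: the Fourier series with coefficients $1/k$, $k\ne0$, is a sawtooth of modulus at most $\pi$.
\end{itemize}

\subsection{Finding thresholds}

The next lemma is due to Shelah \cite{Shelah} and Hodges \cite{Hodges}. The subadditivity in its proof is also recorded in \cite[Fact 2.3]{HL}.

\begin{lemma}\label{lem:thr}
If $\ldual(\D)=\infty$, then for every $N$ there are points $x_1,\dots,x_N$, tests $d_1,\dots,d_N\in\D$ and a bit $b$ such that $d_j(x_i)=b$ exactly when $i\le j$.
\end{lemma}

\begin{proof}
First, $\lambda(Y,F_0\cup F_1)\le\lambda(Y,F_0)+\lambda(Y,F_1)$. To see this when the right side is finite, walk down a shattered tree, keeping the points of $Y$ that reach the current node. By $(*)$, each step can be chosen to lower one of the two nonnegative summands, and neither ever increases.

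Next, if $\lambda(Y,F)\ge2^r-1$, then there are $x_i\in Y$, $d_i\in F$ and bits $b_i$, for $1\le i\le r$, with
\[
d_j(x_i)=b_i\quad(j\ge i),\qquad d_i(x_j)=1-b_i\quad(j>i).
\]
This is vacuous for $r=0$. For $r\ge1$, take any $x_1\in Y$. By subadditivity there is a bit $b_1$ for which $F'=\{d\in F:d(x_1)=b_1\}$ satisfies $\lambda(Y,F')\ge2^{r-1}$. Let $d_1$ be the root of a tree witnessing this. Then $Y'=\{x\in Y:d_1(x)=1-b_1\}$ satisfies $\lambda(Y',F')\ge2^{r-1}-1$, and induction on $(Y',F')$ supplies the remaining terms.

Finally, take $r=2N$ and keep $N$ indices with the same $b_i$.
\end{proof}

\subsection{A private learner cannot learn them}

Suppose that $A$ is a private learner for $\D$ and that $\ldual(\D)=\infty$. Since $\beta$ is negligible, we can fix $n\ge m(1/8,1/8)$ with $\beta(n)\le\eta:=1/(70n)$. Fix an even $s\ge10n^2$ with $\ln(s-n+1)\ge\pi e^\alpha/\eta$. Take points and tests from Lemma~\ref{lem:thr}, with $N$ large enough for the next step.

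\paragraph{Predictions depend only on order.}
For labels $y\in\{0,1\}^n$ and distinct indices $i_0,\dots,i_n\in[N]$, consider
\[
\Pr[h(x_{i_0})=1],\qquad\text{where } h=A\bigl((x_{i_1},y_1),\dots,(x_{i_n},y_n)\bigr),
\]
rounded down to a multiple of $\eta$. Colour each $(n+1)$-subset of $[N]$ by the list of these values over all $y$ and all orderings of the subset. Ramsey's theorem gives $s$ indices on which the rounded value depends only on $y$ and on the relative order of $i_0,\dots,i_n$. Keep only these indices, and renumber them $1,\dots,s$ in increasing order.

\paragraph{The position of the test point hardly matters.}
Fix $y$ and an order in which $i_0$ lies immediately below some $i_a$. Let $c$ be its rounded value, and let $c'$ be the value after these two indices are swapped. We claim that $|c'-c|\le6\eta$.

Place the other $n-1$ indices at the two ends of $[s]$, in the required order. This leaves an interval $I$ of $s-n+1$ positions for $i_0$ and $i_a$. For $j\in I$, let $\EE_j$ denote expectation over the output $h$ when $i_a=j$. Any two of these input samples differ in one example. Define
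\[
u_i=h(x_i)-\frac{c+c'}2,\qquad
W_j=\sum_{i\in I\setminus\{j\}}\frac{u_i}{i-j},\qquad
H_j=\sum_{i\in I\setminus\{j\}}\frac1{|i-j|}\ \ge\ \ln|I| .
\]
Since $|u_i|\le1$, the function $|W_j|/H_j$ of $h$ takes values in $[0,1]$. For $i\ne j$, the mean $\EE_ju_i$ is within $\eta$ of $\mathrm{sign}(i-j)(c'-c)/2$. Hence $|\EE_jW_j|\ge(|c'-c|/2-\eta)H_j$ for every $j\in I$.

Fix any $j_0\in I$. Hilbert's inequality gives $\sum_jW_j^2\le\pi^2|I|$ for every $h$. So some $j$ has $\EE_{j_0}W_j^2\le\pi^2$, and hence $\EE_{j_0}|W_j|\le\pi$. For this $j$, inequality \eqref{eq:dp} gives
\[
\frac{|c'-c|}2-\eta\ \le\ \frac{\EE_j|W_j|}{H_j}\ \le\ \frac{e^\alpha\pi}{\ln|I|}+\beta(n)\ \le\ 2\eta ,
\]
which proves the claim.

\paragraph{The contradiction.}
Let $P$ be uniform on the examples $(x_i,d_{s/2}(x_i))$, $i\in[s]$. The test $d_{s/2}$ has zero loss, so the expected loss of $A$ on $n$ examples is at most $1/8+1/8=1/4$.

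Now condition on a sample with distinct indices. Apply the claim at most $n$ times, moving the test index past the sampled ones. For all unsampled $i$, the probabilities $\Pr[h(x_i)=1]$ then lie within $6n\eta+\eta\le1/10$ of a single number in $[0,1]$. Exactly half of the labels under $P$ are $1$, so predicting $1$ with a constant probability has loss $1/2$. The conditional expected loss of $A$ is therefore at least $1/2-1/10-n/s$. A sample repeats an index with probability at most $\binom n2/s$. Thus the expected loss of $A$ is at least
\[
\frac25-\frac{n^2}s\ \ge\ \frac3{10}\ >\ \frac14 ,
\]
a contradiction. \qed

\end{document}
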